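# A short proof of the convergence rates for smoothed least absolute deviation estimation in the functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of He, Yu, Shi and Xuan on smoothed least absolute deviation estimation with functional principal components. The setting is theirs: a centered predictor with fourth moments, independent errors with a smooth density, and polynomial conditions on the eigenvalues, their spacings and the slope coefficients. The printed theorem needs two corrections, both shown to be necessary: the slope rate applies to the squared norm, and the error density must be positive at zero. A single expansion of the population loss, in a covariance-weighted norm, yields the bound on the population coefficients. One application of the contraction inequality then yields the estimation and prediction rates. These two rates hold for every bounded nonrandom bandwidth sequence, including bandwidth zero.

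**Mathematics Subject Classification (2020).** 62G05, 62G20, 62R10

**Keywords.** Convolution smoothing, functional principal component analysis, least absolute deviation, convergence rate, contraction inequality

## 1. Introduction

Regression of a scalar on a random curve is a basic problem of functional data analysis; see the monographs [1, 2]. A common approach to the functional linear model (FLM) is to regress on the first few estimated principal components. Hall and Horowitz [3] obtained the minimax slope rate for least squares. Later work treats the prediction error [4], discretely observed curves [5] and exponential families [6].

Least absolute deviation (LAD) estimation dispenses with moment assumptions on the errors. The closest earlier result for it is due to Kato [7], who proved the optimal rates for unsmoothed functional quantile regression. His model allows heteroscedasticity and discrete sampling, and his proof handles the estimated regressors through conditional maximal inequalities. Convolution smoothing of the loss was developed in [8, 9] and applied to partially functional models in [10].

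He, Yu, Shi and Xuan [11] studied the smoothed LAD (SLAD) estimator in the FLM. Their Theorem 2.3 asserts (1) an $O(h^2)$ bound on the error of the population coefficients at bandwidth $h$, and (2) a rate for the estimated slope at one particular order of $h$. For (1), they refer to a lemma of [10]. For (2), they expand the empirical gradient and Hessian. Their curvature bound involves the smallest eigenvalue of the second-moment matrix of the scores, which tends to zero but is then treated as a constant. The printed statement is also false without the two corrections named in the abstract.

This paper proves both parts of the corrected theorem, under the conditions of [11] and positivity of the error density at zero. The prediction rate of [11, Theorem 2.4] follows at once. The argument has three steps: (i) project the true slope onto the estimated principal subspace; (ii) expand the population loss once around this projection, which proves (1); and (iii) bound the empirical fluctuation on a nonrandom ellipsoid in the whole function space, which proves (2). Because the ellipsoid is nonrandom, the dependence between the estimated basis and the sample plays no role in step (iii). No expansion of the estimated scores, empirical Hessian, conditional maximal inequality or balancing of the bandwidth is needed.

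The individual tools are known. The eigenfunction bound is that of [3], and we include a short proof. The same projection appears in [4]. The weighted norm and the Rademacher bound on ellipsoids come from kernel learning [12, 13], and related methods are applied to Lipschitz losses on random subspaces in [14]. The convexity argument is classical [15]. That independent errors confine the bias to the intercept is noted in [16] for M-estimators, and in [8, 9] for the leading smoothing bias. The contribution here is their combination into one short proof.

Section 2 contains the estimator, the theorems and their proofs. Section 3, which is not needed for those proofs, justifies the form of the statement. Section 4 concludes.

## 2. Methodology and main conclusions

We first define the estimator and its population counterpart, and then derive their rates.

### 2.1. Methodology

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where
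$$
Y=\langle X,\beta_0\rangle+\epsilon .
$$
Here $X$ is a centered random element of $L^2[0,1]$, and $\epsilon$ is independent of $X$. The covariance operator $C=\mathrm E(X\otimes X)$ is strictly positive, with eigenvalues $\lambda_1>\lambda_2>\cdots$ and orthonormal eigenbasis $\{\phi_j\}$. Put $\xi_j=\langle X,\phi_j\rangle$ and $\gamma_{0j}=\langle\beta_0,\phi_j\rangle$.

Let $(\hat\lambda_j,\hat\phi_j)$ be the ordered eigenpairs of $\hat C=n^{-1}\sum_iX_i\otimes X_i$, with the usual sign convention $\langle\hat\phi_j,\phi_j\rangle\ge0$. For a cutoff $m$, write
$$
V=\operatorname{span}(\hat\phi_1,\dots,\hat\phi_m),\qquad \boldsymbol\gamma_0=(\gamma_{01},\dots,\gamma_{0m})^\top .
$$

Given a kernel $K$ and a bandwidth $h\ge0$, the smoothed loss is $L_h(u)=\int|u-hv|K(v)\,dv$. It is convex and 1-Lipschitz, and $L_0(u)=|u|$. Define
$$
\hat Q_h(\beta)=\frac1n\sum_{i=1}^n\{L_h(Y_i-\langle X_i,\beta\rangle)-L_h(\epsilon_i)\},\qquad
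Q_h(\beta)=\mathrm E\{L_h(Y-\langle X,\beta\rangle)-L_h(\epsilon)\}.
$$
Subtracting the loss of the error changes no minimizer and keeps $Q_h$ finite for heavy-tailed errors.

The SLAD estimator $\hat\beta_h$ is any minimizer of $\hat Q_h$ over $V$. Let $\beta_h^*=\sum_{j\le m}\gamma^*_{hj}\hat\phi_j$ be any minimizer of $Q_h$ over $V$. Its coefficient vector $\boldsymbol\gamma_h^*$ is the population coefficient vector of [11], with the expectation taken over a new observation and the estimated basis held fixed. It is therefore random, and its error is measured by $O_p$. Section 3.2 treats the nonrandom vector obtained by averaging over the basis as well.

### 2.2. Main conclusions

We work under the following conditions.

**Condition 2.1** The error has a density $f$ with bounded second derivative, and $f(0)>0$.

**Condition 2.2** $m\asymp n^{1/(a+2b)}$, with $a$ and $b$ as in Condition 2.4.

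**Condition 2.3** $\mathrm E\|X\|^4<\infty$, and $\mathrm E\xi_j^4\le c\lambda_j^2$ for all $j$.

**Condition 2.4** There are $a>1$ and $b>1+a/2$ such that, for all $j$:

(a) $c^{-1}j^{-a}\le\lambda_j\le cj^{-a}$ and $\lambda_j-\lambda_{j+1}\ge c^{-1}j^{-a-1}$;

(b) $|\gamma_{0j}|\le cj^{-b}$.

**Condition 2.5** $K$ is a probability density with finite first absolute moment, bounded away from zero near the origin.

**Remark 2.1.** Conditions 2.2–2.4 are those of [11], with a misprinted index in the spacing condition corrected. Condition 2.5 is weaker than its counterpart there. The only addition is $f(0)>0$, which the proof in [11] uses without stating. The median of $\epsilon$ need not be zero.

Throughout, $H<\infty$ is a fixed bound on the bandwidth. The letters $c,c'$ denote positive constants that may change from line to line and do not depend on $n$, $j$ or $h\in[0,H]$. The symbol $\|\cdot\|$ is the $L^2$, Euclidean or operator norm, according to its argument. Put $r=\sqrt{m/n}$. Conditions 2.2 and 2.4 give $b>3/2$ and
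$$
m^{a/2}r\asymp m^{1/2-b},\qquad m^{a/2+1}r\to0,\qquad m^{a+1}/\sqrt n\to0. \tag{2.1}
$$

Set $w_j=\lambda_j+m^{-a}$, and define
$$
\|g\|_*^2=\langle g,Cg\rangle+m^{-a}\|g\|^2=\sum_jw_j\langle g,\phi_j\rangle^2,\qquad T^2=\sum_j\xi_j^2/w_j .
$$
Then $\|g\|\le m^{a/2}\|g\|_*$. The Cauchy–Schwarz and Minkowski inequalities give
$$
|\langle X,g\rangle|\le T\|g\|_*,\qquad (\mathrm ET^4)^{1/2}\le c\sum_j\frac{\lambda_j}{w_j}\le c\Big(m+m^a\sum_{j>m}\lambda_j\Big)\le cm. \tag{2.2}
$$

Let $\Delta=\hat C-C$ and $\Delta_{jk}=\langle\phi_j,\Delta\phi_k\rangle$. By Condition 2.3,
$$
\mathrm E\Delta_{jk}^2\le n^{-1}\mathrm E\xi_j^2\xi_k^2\le c\lambda_j\lambda_k/n, \tag{2.3}
$$
and summation gives $\mathrm E\|\Delta\|^2\le c/n$. Put $\delta_j=\min_{k\le j}(\lambda_k-\lambda_{k+1})$ and $\Omega_j=\{\|\Delta\|\le\delta_j/4\}$. These events decrease with $j$, and $P(\Omega_j^c)\le cj^{2a+2}/n$. In particular, $P(\Omega_m)\to1$ by (2.1).

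We quote two standard results. The first is Weyl's inequality, $|\hat\lambda_j-\lambda_j|\le\|\Delta\|$ for all $j$. The second is symmetrization followed by contraction [17, Lemma 6.3 and Theorem 4.12]. If $\ell(\epsilon,t)$ is 1-Lipschitz in $t$, $\ell(\epsilon,0)=0$, and $G\subset L^2[0,1]$ is bounded and nonrandom, then
$$
\mathrm E\sup_{g\in G}\Big|\frac1n\sum_i\ell(\epsilon_i,\langle X_i,g\rangle)-\mathrm E\ell(\epsilon,\langle X,g\rangle)\Big|
\le4\,\mathrm E\sup_{g\in G}\Big|\frac1n\sum_i\sigma_i\langle X_i,g\rangle\Big|, \tag{2.4}
$$
where the $\sigma_i$ are independent symmetric signs, independent of the data.

Finally, let $\hat P$ be the orthogonal projection onto $V$, and write
$$
\beta^\circ=\hat P\beta_0,\qquad e=\beta_0-\beta^\circ,\qquad \tilde\beta=\sum_{j\le m}\gamma_{0j}\hat\phi_j,\qquad \tau=\sum_{j>m}\gamma_{0j}\phi_j .
$$

**Lemma 2.2.** *Assume Conditions 2.2–2.4. Then:*

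*(i) $\|\beta^\circ-\tilde\beta\|$, $\|e-\tau\|$ and $\|e\|_*$ are all $O_p(r)$.*

*(ii) There is a random variable $\eta=O_p(mr)$ such that, on $\Omega_m$ and for all $g\in V$,*
$$
\langle g,Cg\rangle\ge c\|g\|_*^2,\qquad |\langle e,Cg\rangle|\le\eta\|e\|_*\|g\|_* .
$$

**Proof.** We first show that, with $S_j^2=\sum_{k\ne j}\Delta_{jk}^2/(\lambda_j-\lambda_k)^2$,
$$
\mathrm ES_j^2\le cj^2/n,\qquad\text{and}\qquad\|\hat\phi_j-\phi_j\|\le5S_j\ \text{ on }\Omega_j. \tag{2.5}
$$
For $p<q$, summing the spacings gives $\lambda_p-\lambda_q\ge c(p^{-a}-q^{-a})\ge cp^{-a}(q-p)/q$. Hence $\lambda_j\lambda_k/(\lambda_j-\lambda_k)^2$ is at most $cj^2/(j-k)^2$ for $k\le2j$, $k\neq j$, and at most $c(j/k)^a$ for $k>2j$. Summing over $k$ and using (2.3) proves the first bound.

For the second, put $u=\hat\phi_j-\phi_j$ and $u_k=\langle u,\phi_k\rangle$. The equation $\hat C\hat\phi_j=\hat\lambda_j\hat\phi_j$ gives
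$$
(\lambda_j-\lambda_k)u_k=\Delta_{jk}+\langle\Delta u,\phi_k\rangle+(\lambda_j-\hat\lambda_j)u_k,\qquad k\ne j.
$$
With $\theta=\langle\hat\phi_j,\phi_j\rangle\in[0,1]$, we have $\|u\|^2/2=1-\theta\le1-\theta^2=\sum_{k\ne j}u_k^2$. Thus, on $\Omega_j$,
$$
\|u\|/\sqrt2\le S_j+2\|\Delta\|\|u\|/\delta_j\le S_j+\|u\|/2,
$$
which proves (2.5). From now on we work on $\Omega_m$.

(i) Write $\beta_0=\tilde\beta+d+\tau$, where $d=\sum_{j\le m}\gamma_{0j}(\phi_j-\hat\phi_j)$. We have $\|\tau\|\le cm^{1/2-b}$ and $\tau\perp\phi_1,\dots,\phi_m$. By (2.5) and $b>3/2$,
$$
\|d\|\le c\sum_{j\le m}j^{-b}S_j=O_p\Big(n^{-1/2}\sum_{j\le m}j^{1-b}\Big)=O_p(r),
$$
$$
\|\hat P\tau\|^2=\sum_{j\le m}\langle\tau,\hat\phi_j-\phi_j\rangle^2\le25\|\tau\|^2\sum_{j\le m}S_j^2=O_p(m^{4-2b}/n)=O_p(r^2).
$$
Therefore $\beta^\circ-\tilde\beta=\hat Pd+\hat P\tau$ and $e-\tau=d-(\beta^\circ-\tilde\beta)$ have norm $O_p(r)$. By (2.1), $\|e\|=O_p(m^{a/2}r)$. Since $e\perp V$ and $\|\Delta\|\le\lambda_m/4$,
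$$
\langle e,Ce\rangle\le(\hat\lambda_{m+1}+\|\Delta\|)\|e\|^2\le2\lambda_m\|e\|^2 .
$$
Hence $\|e\|_*\le cm^{-a/2}\|e\|=O_p(r)$.

(ii) For $g\in V$, we have $\langle g,Cg\rangle\ge(\hat\lambda_m-\|\Delta\|)\|g\|^2\ge\lambda_m\|g\|^2/2$, which gives the first inequality. Also $\hat Cg\in V$, so $\langle e,Cg\rangle=-\langle e,\Delta g\rangle$. The second inequality follows from Cauchy–Schwarz with $\eta^2=\sum_{j,k}\Delta_{jk}^2/(w_jw_k)$. By (2.2) and (2.3), $\mathrm E\eta^2\le cm^2/n\le cm^2r^2$. □

**Lemma 2.3.** *Assume Conditions 2.1–2.5. There are constants $c_0,c_1>0$ and a nonnegative random variable $B_n=O_p(mr^2)$ such that, on $\Omega_m$,*
$$
Q_h(\beta^\circ+g)-Q_h(\beta^\circ)\ge c_0\|g\|_*^2-B_n\|g\|_*
$$
*for all $h\in[0,H]$ and all $g\in V$ with $\|g\|_*\le c_1/m$.*

**Proof.** The integral $\int_0^1\{f(x+u)-f(x-u)\}\,du$ lies in $[-1,1]$ and differs from $f'(x)$ by at most $\sup|f''|$. Hence $f$ is Lipschitz, with constant $\Lambda$, say. Being a density, it is also bounded.

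Let $W$ have density $K$ and be independent of $\epsilon$. The variable $\zeta=\epsilon-hW$ has the $\Lambda$-Lipschitz density $f_h(x)=\mathrm Ef(x+hW)$. The function $h\mapsto f_h(0)$ is continuous and positive, so it is bounded above and away from zero on $[0,H]$. Put
$$
M_h(t)=\mathrm E\{L_h(\epsilon+t)-L_h(\epsilon)\}=\mathrm E(|\zeta+t|-|\zeta|).
$$
Then $M_h''(t)=2f_h(-t)$, so $|M_h'(t)-M_h'(0)-2f_h(0)t|\le\Lambda t^2$. Integrating from $t$ to $t+u$ gives
$$
M_h(t+u)-M_h(t)\ge M_h'(0)u+f_h(0)(u^2+2tu)-\Lambda(|t|+|u|)^2|u|. \tag{2.6}
$$

By independence, $Q_h(\beta)=\mathrm EM_h(\langle X,\beta_0-\beta\rangle)$. Take $t=\langle X,e\rangle$ and $u=-\langle X,g\rangle$ in (2.6), and average over $X$ with $e$ and $g$ fixed. The linear term vanishes because $\mathrm EX=0$. By (2.2) and $\mathrm Eu^2\le\|g\|_*^2$,
$$
\mathrm E(|t|+|u|)^2|u|\le(\|e\|_*+\|g\|_*)^2\,\mathrm E(T^2|u|)\le cm(\|e\|_*^2+\|g\|_*^2)\|g\|_* .
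$$
Lemma 2.2(ii) now yields
$$
Q_h(\beta^\circ+g)-Q_h(\beta^\circ)\ge c\|g\|_*^2-c'(\eta\|e\|_*+m\|e\|_*^2)\|g\|_*-c'm\|g\|_*^3 .
$$
Take $c_0=c/2$, $c_1=c/(2c')$ and $B_n=c'(\eta\|e\|_*+m\|e\|_*^2)$. Lemma 2.2 gives $B_n=O_p(mr^2)$. □

**Theorem 2.4.** *Assume Conditions 2.1–2.5 and fix $H<\infty$. As $n\to\infty$, the minimizers exist with probability tending to one, and the following hold.*

*(1) We have*
$$
\sup_{0\le h\le H}\|\boldsymbol\gamma_h^*-\boldsymbol\gamma_0\|=O_p\big(n^{-\frac{a+2b-1}{2(a+2b)}}\big).
$$
*In particular, $\|\boldsymbol\gamma_h^*-\boldsymbol\gamma_0\|=O_p(h^2)$ for every fixed $h>0$, and also for $h\asymp n^{-\frac{a+2b-1}{4(a+2b)}}$.*

*(2) For every nonrandom sequence $h=h_n\in[0,H]$, and in particular for $h\asymp n^{-\frac{a+2b-1}{4(a+2b)}}$,*
$$
\|\hat\beta_h-\beta_0\|^2=O_p\big(n^{-\frac{2b-1}{a+2b}}\big).
$$

**Proof.** Both parts use the same fact. If a convex function on $V$ is strictly larger everywhere on a sphere than at its center, then it attains its minimum, and all minimizers lie inside the sphere.

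(1) By (2.1), $mB_n=O_p(m^2r^2)=o_p(1)$. So, with probability tending to one, $\Omega_m$ occurs and $B_n/c_0<c_1/m$. Lemma 2.3 then applies on every sphere $\|g\|_*=s$ with $B_n/c_0<s\le c_1/m$. It gives $\|\beta_h^*-\beta^\circ\|_*\le B_n/c_0$ for all $h\in[0,H]$. By Lemma 2.2(i) and (2.1), uniformly in $h$,
$$
\|\boldsymbol\gamma_h^*-\boldsymbol\gamma_0\|=\|\beta_h^*-\tilde\beta\|\le m^{a/2}B_n/c_0+\|\beta^\circ-\tilde\beta\|=O_p(m^{a/2+1}r^2+r)=O_p(r).
$$
Since $r\asymp n^{-\frac{a+2b-1}{2(a+2b)}}$, this proves (1).

(2) Let $Z(s)=\sup_{\|\beta-\beta_0\|_*\le s}|\hat Q_h(\beta)-Q_h(\beta)|$, where $\beta$ ranges over $L^2[0,1]$ and not only over $V$. Apply (2.4) with $\ell(\epsilon,t)=L_h(\epsilon+t)-L_h(\epsilon)$. Cauchy–Schwarz and (2.2) give
$$
\mathrm EZ(s)\le4s\Big\{\sum_j\frac1{w_j}\mathrm E\Big(\frac1n\sum_i\sigma_i\langle X_i,\phi_j\rangle\Big)^2\Big\}^{1/2}=4s\Big(\frac{\mathrm ET^2}n\Big)^{1/2}\le csr .
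$$
Fix $A>0$ and put $s=Ar$, so that $s\le c_1/m$ for large $n$. Consider the event on which $\Omega_m$ occurs and
$$
\|e\|_*\le s,\qquad B_n\le c_0s/2,\qquad Z(2s)<c_0s^2/4 .
$$
The last inequality fails with probability at most $c/A$, by Markov's inequality. Moreover, $\|e\|_*=O_p(r)$ and $B_n=o_p(r)$. Hence the probability of the event is arbitrarily close to one if first $A$ and then $n$ is taken large.

On this event, every $g\in V$ with $\|g\|_*=s$ satisfies
$$
\hat Q_h(\beta^\circ+g)-\hat Q_h(\beta^\circ)\ge c_0s^2-B_ns-2Z(2s)>0 .
$$
Therefore $\|\hat\beta_h-\beta_0\|_*\le s+\|e\|_*\le2Ar$. We have proved
$$
\|\hat\beta_h-\beta_0\|_*^2=O_p(m/n). \tag{2.7}
$$
Finally, $\|\hat\beta_h-\beta_0\|^2\le m^a\|\hat\beta_h-\beta_0\|_*^2$ and $m^{a+1}/n\asymp n^{-\frac{2b-1}{a+2b}}$. □

For a new predictor $X_{n+1}$, the mean squared prediction error is $\mathrm{MSPE}=\mathrm E\{\langle X_{n+1},\hat\beta_h-\beta_0\rangle^2\mid(X_i,Y_i)_{i\le n}\}$.

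**Theorem 2.5.** *Under the assumptions of Theorem 2.4(2), $\mathrm{MSPE}=O_p\big(n^{-\frac{a+2b-1}{a+2b}}\big)$.*

**Proof.** We have $\mathrm{MSPE}=\langle\hat\beta_h-\beta_0,C(\hat\beta_h-\beta_0)\rangle\le\|\hat\beta_h-\beta_0\|_*^2$. Apply (2.7). □

**Remark 2.6.** The bandwidth affects $M_h'(0)$, whose contribution vanishes because $X$ is centered, and $f_h(0)$, which stays between positive constants. This is why no smoothing bias has to be balanced. The case $h=0$ is the ordinary LAD estimator.

## 3. Complements

### 3.1. Examples

The first two examples show that the corrections to [11, Theorem 2.3] are necessary. The third shows that the $O(h^2)$ bound cannot be extended to arbitrary vanishing bandwidths.

**Example 3.1 (The norm must be squared).** Take $\gamma_{0j}=j^{-b}$. Then $\|\tau\|\asymp m^{1/2-b}$ and $r=o(\|\tau\|)$. Since $\hat\beta_h\in V$, Lemma 2.2(i) gives
$$
\|\hat\beta_h-\beta_0\|\ge\|e\|\ge\|\tau\|-O_p(r).
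$$
Thus the rate in Theorem 2.4(2) is exact for this slope, and the same rate for the unsquared norm is false. The last step of the proof in [11] also bounds the squared norm.

**Example 3.2 (The condition $f(0)>0$ cannot be dropped).** Let $\xi_j=\pm\sqrt{\lambda_j}$ with independent symmetric signs, so that $\|X\|$ equals a constant $R$. Let $f$ be smooth, symmetric, compactly supported and zero on $[-2,2]$. Use the Epanechnikov kernel and $h\le1$, so that $L_h(u)=|u|$ for $|u|\ge1$.

On the ball $\|\beta-\beta_0\|<1/R$, every residual exceeds one in absolute value and has the sign of its error. Hence $\hat Q_h$ is affine there. A minimizer over $V$ in this ball forces $\sum_i\operatorname{sign}(\epsilon_i)\langle X_i,\hat\phi_1\rangle=0$. Given the predictors, this has probability at most $1/2$, because some $\langle X_i,\hat\phi_1\rangle$ is nonzero. So $P(\|\hat\beta_h-\beta_0\|\ge1/R)\ge1/2$ for every $n$, and the estimator is inconsistent.

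**Example 3.3 (Very small bandwidths).** Let $X$ be Gaussian, $\lambda_j=j^{-2}$ and $\beta_0=\phi_1$. Then $Q_h(\beta)=\mathrm EM_h(\varrho N)$, where $N$ is standard normal and $\varrho^2=\langle\beta-\beta_0,C(\beta-\beta_0)\rangle$. Its derivative in $\varrho>0$ is $\varrho\,\mathrm EM_h''(\varrho N)>0$. Hence $\beta_h^*$ minimizes $\varrho$ over $V$ and does not depend on $h$.

The equality $\boldsymbol\gamma_h^*=\boldsymbol\gamma_0$ would therefore require $\langle\hat\phi_1,C(\phi_1-\hat\phi_1)\rangle=0$. But, with $\theta=\langle\hat\phi_1,\phi_1\rangle$,
$$
\langle\hat\phi_1,C(\phi_1-\hat\phi_1)\rangle\ge\theta-\theta^2-(1-\theta^2)/4=(1-\theta)(3\theta-1)/4 .
$$
Here $\theta\to1$ in probability by (2.5), and $\theta<1$ almost surely because $\Delta_{12}\ne0$. So $\|\boldsymbol\gamma_h^*-\boldsymbol\gamma_0\|$ is free of $h$ and positive with probability tending to one. It is not $O_p(h_n^2)$ if $h_n\to0$ fast enough.

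### 3.2. Nonrandom population coefficients

The expectation in the definition of $\boldsymbol\gamma_h^*$ in [11] could also be read as averaging over the estimated basis. Let $\bar{\boldsymbol\gamma}_h$ minimize $\boldsymbol\gamma\mapsto\mathrm EQ_h(\sum_{j\le m}\gamma_j\hat\phi_j)$. For any fixed $h>0$, assertion (1) holds in this reading too, with a nonrandom bound. We do not claim an $O(h^2)$ bound for $\bar{\boldsymbol\gamma}_h$ when $h\asymp r^{1/2}$, and Theorem 2.4(2) does not need one.

**Proposition 3.4.** *Under Conditions 2.1–2.5, $\sup_{0\le h\le H}\|\bar{\boldsymbol\gamma}_h-\boldsymbol\gamma_0\|=O(m^{(a+1)/2-b})=o(1)$. In particular, $\|\bar{\boldsymbol\gamma}_h-\boldsymbol\gamma_0\|=O(h^2)$ for every fixed $h>0$.*

**Proof.** Since $0\le M_h''\le2\sup f$ and $\mathrm EX=0$, we have $0\le Q_h(\beta)\le c\|\beta-\beta_0\|^2$. Split $d$ according to whether $\Omega_j$ occurs. By (2.5) and orthonormality,
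$$
\|d\|\le5\sum_{j\le m}|\gamma_{0j}|S_j+2\Big(\sum_{j\le m}\gamma_{0j}^2\mathbf 1_{\Omega_j^c}\Big)^{1/2}.
$$
Thus $\mathrm E\|d\|^2\le cr^2+cn^{-1}\sum_{j\le m}j^{2a+2-2b}\le cm^{a+1}/n$, and so $\mathrm EQ_h(\tilde\beta)\le cm^{1-2b}$.

Put $s=Am^{1/2-b}$, so that $r=o(s)$ and $s=o(1/m)$. For $v\in\mathbb R^m$ with $\sum_j\lambda_jv_j^2=s^2$, let $g_v=\sum_jv_j\hat\phi_j$. On $\Omega_m$,
$$
|\langle g_v,Cg_v\rangle-s^2|\le2\|\Delta\|\|v\|^2\le s^2/2,
$$
and hence $\|g_v\|_*\asymp s$. Both $\|\tilde\beta-\beta^\circ\|_*$ and $B_n$ are $o_p(s)$. Apply Lemma 2.3 to $g=g_v+\tilde\beta-\beta^\circ$. With probability tending to one, $Q_h(\tilde\beta+g_v)\ge c's^2$ for all such $v$ and all $h\in[0,H]$, where $c'$ does not depend on $A$.

As $Q_h\ge0$, for a large fixed $A$ and all large $n$ we obtain
$$
\mathrm EQ_h(\tilde\beta+g_v)\ge c's^2/2>\mathrm EQ_h(\tilde\beta).
$$
Convexity gives $\|\bar{\boldsymbol\gamma}_h-\boldsymbol\gamma_0\|\le s/\sqrt{\lambda_m}\le cm^{(a+1)/2-b}$. □

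## 4. Concluding Remarks

Under Conditions 2.1–2.5, one growth inequality for the population loss yields (i) the bound on the population coefficients and, with the contraction inequality, (ii) the slope rate and (iii) the prediction rate. The last two are both read off from (2.7).

The proof relies on the independence of the error and the centered predictor, which removes the linear term in (2.6). It does not cover heteroscedastic errors, discretely observed curves, or data-driven choices of $m$ and $h$. For the unsmoothed estimator, the first two of these are treated in [7].
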